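# The Price of Composing Regret Minimizers: Tight Lower Bounds for Regret Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret circuits assemble a regret minimizer for a composite set out of local ones. Counterfactual regret minimization (CFR) is the circuit obtained from convex hulls and Cartesian products, and its guarantee pays one local regret for every nested convex hull. We determine how much of this cost better local algorithms can save, up to universal constants, on every treeplex and for all horizons beyond a polynomial in its size. If the local algorithms treat their actions symmetrically, nothing can be saved. If they are arbitrary, the optimal regret is given by a Gaussian recursion over the tree. For local algorithms that depend only on instantaneous regrets, the lower bounds hold with ordinary game payoffs. As an application, CFR with any symmetric algorithm of this kind has regret $\Omega(\min\{T,N\sqrt T\})$ on a stopping problem with $N$ pure strategies, where the minimax regret is $O(\sqrt{T\log N})$. Even optimally tuned local algorithms of this kind can lose a factor $\sqrt{\log N}$ on a tree with $N$ leaves, and this factor is tight.

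## 1 Introduction

*Counterfactual regret minimization (CFR)* (Zinkevich et al., 2007) and its descendants (Tammelin, 2014; Brown and Sandholm, 2019; Farina et al., 2021) are the standard tools for solving large imperfect-information games. CFR places a separate regret minimizer at each decision point and shows it only the current values of its own actions.

Farina, Kroer, and Sandholm (2019) explained this design through a calculus of *regret circuits*. Two of their rules suffice to build CFR on the strategy space of a game, known as a *treeplex*:

$$
R_{\mathcal X\times\mathcal Y}=R_{\mathcal X}+R_{\mathcal Y},\qquad
R_{\operatorname{co}\{\mathcal X,\mathcal Y\}}\le R_\Delta+\max\{R_{\mathcal X},R_{\mathcal Y}\}. \tag{1}
$$

Here $R_\Delta$ is the regret of a simplex algorithm that mixes the decisions proposed for $\mathcal X$ and $\mathcal Y$. We call this algorithm a *gate*. The calculus allows any gates, and it charges one local regret per level of nesting.

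Other methods avoid this charge. With $V$ pure strategies, kernelized multiplicative weights and dilated entropy have regret $O(\sqrt{T\ln V})$ (Farina et al., 2022; Fan et al., 2024). Soleymani et al. (2026) proved that this is the minimax rate on every treeplex. The analysis of CFR has also been sharpened (Lanctot et al., 2009; Burch, 2017; Zhou et al., 2020), but the upper bound of Zhou et al. exceeds their lower bound by the square root of the depth. Lower bounds that apply to all algorithms cannot tell whether such a gap comes from the analysis, the gates, or the circuit. The choice of gates does matter: a gate can favor one action at modest cost to the others (Even-Dar et al., 2008), and Koolen (2013) found the exact tradeoff for two actions and considered combining such algorithms recursively.

In this paper we determine what the best gates achieve. Define numbers $\sigma$ and $\rho$ from the leaves of the treeplex upward. Both vanish at leaves and combine by the Euclidean norm at Cartesian products. At a convex hull, with independent standard Gaussians $g_c$ indexed by the children,

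$$
\sigma=\mathbb E\max_c g_c+\max_c\sigma_c,\qquad \rho=\mathbb E\max_c\,(g_c+\rho_c).
$$

The first recursion is the accounting of (1). We show that the optimal worst-case regret is $\Theta(\sigma\sqrt T)$ for symmetric gates and $\Theta(\rho\sqrt T)$ for arbitrary gates. The lower bounds allow the gates to know the tree and the horizon, and to use unlimited computation.

The difficulty is that nested gates share one bounded loss. Attacking $d$ nested gates independently produces losses of size about $\sqrt d$, so rescaling leaves regret of order $\sqrt{dT}$. We instead correlate the attacks so that they cancel within each round. No gate sees the correlation, and all $d$ local regrets accumulate.

As an application, we show that the depth factor in the analysis of CFR is real. With the usual gates, CFR can need exponentially more rounds than an optimal algorithm to reach the same average regret. To our knowledge, these are the first lower bounds that separate the CFR circuit from unrestricted algorithms for every choice of gates. Guo et al. (2022) also found regret that grows with the depth of a hierarchy, in a stochastic bandit model where some of the learners are chosen adversarially.

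## 2 Regret Minimization on Treeplexes

Consider a finite rooted tree whose internal nodes are *decision nodes* and *observation nodes*. Write $C(v)$ for the children of $v$. There is at least one decision node, and each decision node $j$ has $k_j\ge2$ children, called its actions. The letter $j$ always denotes a decision node.

A behavioral strategy assigns to each $j$ a distribution $p_j$ on $C(j)$. Its sequence form $x$ has $x[\mathrm{root}]=1$, with $x[c]=x[j]p_j[c]$ for the children of a decision node $j$ and $x[c]=x[v]$ for the children of an observation node $v$. The *treeplex* $\mathcal X$ is the set of these vectors. Decision nodes correspond to convex hulls, and observation nodes to Cartesian products. Merging duplicate coordinates gives the usual sequence form.

The vertices of $\mathcal X$ are the *pure strategies*. We identify a pure strategy $\pi$ with its support, and write $\pi(j)$ for its action at $j\in\pi$. We use four size parameters:

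- $N$ is the number of leaves;
- $V$ is the number of pure strategies;
- $H$ is the largest number of decision nodes on a root-to-leaf path;
- $L:=\max_\pi\sum_{j\in\pi}\ln k_j$.

Since $\sum_j(k_j-1)\le N-1$, we have $H,L\le N$. A subscript $v$ refers to the subtree rooted at $v$.

In round $t$, the learner chooses $x^t\in\mathcal X$ and then receives a loss vector $\ell^t$ indexed by the nodes. Its regret is

$$
R^T:=\max_{x\in\mathcal X}\sum_{t=1}^T\langle\ell^t,x^t-x\rangle .
$$

### 2.1 Bounded Losses and the Connection to Games

A loss is *bounded* if $|\langle\ell,x\rangle|\le1$ for all $x\in\mathcal X$.

A loss is a *game loss* if it vanishes on internal nodes and equals $y[z]u[z]$ on each leaf $z$. Here $u[z]\in[-1,1]$, and $y\ge0$ is the reach probability contributed by the environment. That is, $y[\mathrm{root}]=1$, each child of a decision node $j$ has $y[c]=y[j]$, and $\sum_{c\in C(v)}y[c]=y[v]$ at each observation node $v$.

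Game losses are bounded. They all arise in one zero-sum game with $2N$ terminal nodes, in which the opponent moves at the observation nodes and picks a payoff of $\pm1$ after each leaf.

Hedge over the pure strategies has regret at most $\sqrt{2T\ln V}$ on bounded losses (Cesa-Bianchi and Lugosi, 2006). Conversely, there are universal constants $c,C>0$ such that game losses force expected regret at least $c\sqrt{T\ln V}$ on every algorithm and every treeplex when $T\ge C\ln^{14}(V+1)$ (Soleymani et al., 2026, Theorem 5.3). We use these two facts only for comparison.

## 3 Regret Circuits and Their Gates

**Definition 1.** A *gate* with $k$ actions is any deterministic rule that maps past inputs $q^1,\dots,q^{t-1}\in\mathbb R^k$ to a distribution $p^t$ on the actions. It is

- *symmetric* if applying one permutation to the coordinates of all inputs applies the same permutation to the outputs;
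- *shift-invariant* if replacing each $q^s$ by $q^s+\alpha^s\mathbf 1$, for arbitrary reals $\alpha^s$, leaves the outputs unchanged.

A gate is shift-invariant exactly when it depends on its inputs only through the instantaneous regrets $\langle p^s,q^s\rangle\mathbf 1-q^s$. Regret matching, regret matching$^+$, their discounted versions, and Hedge have both properties under the usual uniform initialization and tie-breaking.

The circuit of Farina et al. (2019) puts a gate at each decision node and plays the behavioral strategy $(p_j^t)_j$. Given $\ell^t$, it computes

$$
q^t[v]=\ell^t[v]+\begin{cases}
0 & \text{at a leaf},\\
\sum_{c\in C(v)}p_v^t[c]\,q^t[c] & \text{at a decision node},\\
\sum_{c\in C(v)}q^t[c] & \text{at an observation node}.
\end{cases} \tag{2}
$$

Gate $j$ receives the counterfactual loss vector $q_j^t:=(q^t[c])_{c\in C(j)}$. Its regret for action $a$ is

$$
R_j^T[a]:=\sum_{t=1}^T\big(\langle p_j^t,q_j^t\rangle-q^t[a]\big).
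$$

We drop the subscript when discussing a single gate. Summing (2) over $v\in\pi$ and using $q^t[\mathrm{root}]=\langle\ell^t,x^t\rangle$ gives the standard identity behind (1):

$$
R^T=\max_\pi\sum_{j\in\pi}R_j^T[\pi(j)]. \tag{3}
$$

Throughout, $g$ is a standard Gaussian vector of the appropriate dimension, and $\max b$ is the largest coordinate of a vector $b$. Let $\gamma_k:=\mathbb E\max g$ in dimension $k\ge2$. Then $\gamma_2=1/\sqrt\pi$, $\gamma_k=\Theta(\sqrt{\ln k})$, and $\gamma_k\le\sqrt{2\ln k}\le2\ln k$.

**Definition 2.** At a leaf, $\sigma_v=\rho_v=0$. At an observation node, $\sigma_v=(\sum_c\sigma_c^2)^{1/2}$ and $\rho_v=(\sum_c\rho_c^2)^{1/2}$. At a decision node,

$$
\sigma_j=\gamma_{k_j}+\max_{c\in C(j)}\sigma_c,\qquad
\rho_j=\mathbb E\max_{c\in C(j)}\big(\rho_c+g[c]\big).
$$

The values at the root are $\sigma$ and $\rho$. By induction, $\sigma\ge\rho\ge1/\sqrt\pi$.

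## 4 Adversary Construction for Arbitrary Gates

In this section we prove the lower bound. We first attack one gate with nearly uniform random signs. We then couple the attacks along a path, realize them by a single loss vector, and divide the rounds among the paths.

### 4.1 A Single Convex Hull

Fix a gate with $k\ge2$ actions, a number of rounds $n\ge0$, and a vector $b\in\mathbb R^k$. The entry $b[a]$ will be the regret available below action $a$. Feed the gate sign vectors $\xi^1,\dots,\xi^n\in\{\pm1\}^k$. With $S:=-\sum_t\xi^t$,

$$
R^n[a]=\sum_{t=1}^n\langle p^t,\xi^t\rangle+S[a].
$$

The classical lower bound draws the signs from the uniform distribution $U$ and picks the best action afterward. We need to name the action in advance, because the attack continues in its subtree. We therefore condition $U$ on a soft choice of the winner. Define

$$
h_a(\xi):=\frac{\exp\big((b[a]+S[a])/(4H)\big)}{\sum_c\exp\big((b[c]+S[c])/(4H)\big)},\qquad
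w_a:=\mathbb E_Uh_a,\qquad P_a(\xi):=\frac{h_a(\xi)U(\xi)}{w_a}.
$$

We make two observations. First, each step of $P_a$ is nearly uniform. Changing one vector $\xi^t$ changes each difference $S[c]-S[a]$ by at most $4$, so it changes $h_a$ by a factor of at most $e^{1/H}$. The conditional probabilities of the values of $\xi^t$ are proportional to averages of $h_a$ over the later rounds. Hence any two of them are within a factor $e^{1/H}$. The largest is at least $2^{-k}$, so

$$
P_a(\xi^t=\zeta\mid\xi^1,\dots,\xi^{t-1})\ge\Big(1-\frac1H\Big)2^{-k}\quad\text{for every history and every }\zeta. \tag{4}
$$

Second, some $P_a$ gives large regret for its own action $a$. The gate's loss has mean zero under $U$, and $\sum_ah_a=1$. Therefore

$$
\sum_aw_a\big(b[a]+\mathbb E_{P_a}R^n[a]\big)
=\mathbb E_U\sum_ah_a\,(b[a]+S[a])
\ge\mathbb E_U\max(b+S)-4H\ln k. \tag{5}
$$

The inequality uses the identity $\sum_ah_av[a]=4H\ln\sum_ae^{v[a]/(4H)}+4H\sum_ah_a\ln h_a$ for $v=b+S$.

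To pass to Gaussians we use Tusnády's lemma (Bretagnolle and Massart, 1989): a sum $Z$ of $n$ independent uniform signs can be coupled with a standard Gaussian $G$ so that $|Z-\sqrt n\,G|\le2+G^2/4$. Apply it independently to the coordinates of $S$. By Jensen's inequality,

$$
\mathbb E\max_a g[a]^2/4\le\ln\big(k\,\mathbb Ee^{G^2/4}\big)=\ln(\sqrt2\,k).
$$

Replacing $S$ by $\sqrt n\,g$ in (5) therefore costs at most $2+\ln(\sqrt2k)\le5\ln k$.

The weights $w_a$ sum to one, so some action achieves at least the average in (5). If the gate is symmetric and $b=0$, permuting coordinates shows that $\mathbb E_{P_a}R^n[a]$ is the same for all $a$. We have proved the following.

**Lemma 1.** *For every gate, every $n$, and every $b$, there are an action $a$ and a distribution $P_a$ satisfying (4) such that*

$$
b[a]+\mathbb E_{P_a}R^n[a]\ge\mathbb E\max(b+\sqrt n\,g)-(4H+5)\ln k.
$$

*If the gate is symmetric and $b=0$, this holds for every action $a$.*

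### 4.2 Nested Convex Hulls

We now couple one round of the attacks on $m\le H$ gates. For $i=1,\dots,m$, let $U_i$ be uniform on a cube $\{\pm1\}^{k_i}$, and let $\mu_i\ge(1-1/H)U_i$ be a distribution on that cube. Let $f_i$ be a linear function with $|f_i|\le2$ on the cube.

Write $\mu_i=(1-1/H)U_i+\nu_i/H$, where $\nu_i$ is a distribution, and sample as follows.

1. Draw $I$ uniformly from $\{1,\dots,H\}$. If $I\le m$, draw $\xi_I\sim\nu_I$.
2. For each $i\ne I$, draw $\zeta_i\sim U_i$ independently.
3. Going through $i\ne I$ in increasing order, choose $s_i\in\{\pm1\}$ so that $s_if_i(\zeta_i)$ has nonpositive product with the sum of the preceding terms.
4. Draw one independent uniform sign $\varepsilon$, and set $\xi_i:=\varepsilon s_i\zeta_i$ for all $i\ne I$.

Step 3 keeps the partial sums over $i\ne I$ in $[-2,2]$. Step 4 preserves this, and the term with index $I$ adds at most $2$.

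Given $I\ne i$ and all the $\zeta$'s, the vector $\xi_i$ is equally likely to be $\zeta_i$ or $-\zeta_i$. Thus $\xi_i\sim U_i$ conditionally on $I\ne i$, and $\xi_i\sim\mu_i$ overall. Formally:

**Lemma 2.** *Under the assumptions above, there is a joint distribution with marginals $\xi_i\sim\mu_i$ under which, with probability one,*

$$
\Big|\sum_{i\le r}f_i(\xi_i)\Big|\le4\quad\text{for all }r\le m. \tag{6}
$$

### 4.3 From Gate Inputs to Losses

Fix the current outputs $(p_j)_j$ and a root-to-leaf path. Let $j_1,\dots,j_m$ be its decision nodes in order, and let $a_i$ be the action it takes at $j_i$. Suppose that sign vectors $\xi_i\in\{\pm1\}^{C(j_i)}$ satisfy (6) for

$$
f_i(\xi):=\xi[a_i]-\langle p_{j_i},\xi\rangle. \tag{7}
$$

With $e_v$ denoting the unit vector of node $v$, define

$$
\ell:=\frac16\sum_{i=1}^m\Big(\sum_{c\in C(j_i)}\xi_i[c]\,e_c-\langle p_{j_i},\xi_i\rangle\,e_{j_i}\Big).
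$$

The last term cancels the average that (2) passes up to $j_i$ from its children. By induction from the leaves, $q[c]=\xi_i[c]/6$ for $c\in C(j_i)$, and $q[v]=0$ at every other node.

**Boundedness.** Let $\Gamma$ be the node set of a pure strategy or of any root-to-leaf path. It is closed under ancestors and contains exactly one child of each of its decision nodes. Among the $j_i$ it therefore contains exactly a prefix $j_1,\dots,j_r$. If $r=0$, then $\ell$ vanishes on $\Gamma$. Otherwise $\Gamma$ contains $a_1,\dots,a_{r-1}$ and one child $c$ of $j_r$, so

$$
\Big|\sum_{v\in\Gamma}\ell[v]\Big|
=\frac16\Big|\sum_{i<r}f_i(\xi_i)+\xi_r[c]-\langle p_{j_r},\xi_r\rangle\Big|\le\frac{4+2}{6}=1. \tag{8}
$$

In particular, $\ell$ is bounded.

**Moving the loss to the leaves.** Let $y$ follow the fixed path at the observation nodes on that path, and split arbitrarily elsewhere. Then $y=1$ on the support of $\ell$. Let $A[v]$ be the sum of $\ell$ over the proper ancestors of $v$. For each leaf put $u[z]:=A[z]+\ell[z]$, which lies in $[-1,1]$ by (8). The values $q'$ that (2) assigns to the resulting game loss satisfy

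$$
q'[v]=q[v]+y[v]A[v].
$$

At a leaf, this follows from $y[v]\ell[v]=\ell[v]$. At an internal node, every child has $A[c]=A[v]+\ell[v]$. The children's $y$-values average to $y[v]$ at a decision node and sum to $y[v]$ at an observation node. Induction thus gives $q'[v]=q[v]-\ell[v]+y[v](A[v]+\ell[v])$, which is the claim.

The added term $y[c]A[c]$ is the same for all children $c$ of a decision node. This proves the next lemma.

**Lemma 3.** *If (6) holds for the functions (7), some bounded loss gives input $\xi_i/6$ to each gate $j_i$ and input $0$ to all other gates. Some game loss gives each gate the same input up to a multiple of $\mathbf 1$.*

### 4.4 Cartesian Products and the Whole Circuit

Let $\kappa$ stand for $\rho$, or for $\sigma$ when all gates are symmetric. As in earlier lower bounds for treeplexes (e.g., Soleymani et al., 2026), we attack one factor of a Cartesian product in each round.

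**Dividing the rounds.** Assign to every node $v$ a half-open real interval $J_v$ of length $\tau_v$, starting with $(0,T]$ at the root. The children of a decision node inherit its interval. The children of an observation node partition its interval, with $\tau_c=\tau_v\kappa_c^2/\kappa_v^2$. If $\kappa_v=0$, any partition will do. In either case,

$$
\sum_{c\in C(v)}\sqrt{\tau_c}\,\kappa_c=\sqrt{\tau_v}\,\kappa_v\quad\text{at observation nodes}. \tag{9}
$$

Let $n_j$ be the number of integers in $J_j$. Then $|n_j-\tau_j|\le1$, and hence $|\sqrt{n_j}-\sqrt{\tau_j}|\le1$.

**Choosing the comparator.** Suppose gate $j$ receives zeros before $J_j$ and sign vectors divided by $6$ during $J_j$. As a function of those sign vectors it is again a gate, and it is symmetric if the original is. Apply Lemma 1 to it with $n=n_j$.

- If $\kappa=\rho$, take $b=\sqrt{\tau_j}\,(\rho_c)_{c\in C(j)}$.
- If $\kappa=\sigma$, take $b=0$ and an action that maximizes $\sigma_c$.

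This gives an action $a_j$ and a distribution $P_j$. Let $r_j$ be the expected regret for $a_j$ under $P_j$, measured on the unscaled signs. Replacing $\sqrt{n_j}$ by $\sqrt{\tau_j}$ in Lemma 1 costs at most $\gamma_{k_j}\le2\ln k_j$. Since $4H+7\le11H$, both cases give

$$
r_j\ge\sqrt{\tau_j}\,(\kappa_j-\kappa_{a_j})-11H\ln k_j. \tag{10}
$$

Let $\pi$ be the pure strategy that takes the actions $a_j$.

**Generating the losses.** In round $t$, the nodes $v\in\pi$ with $t\in J_v$ form a root-to-leaf path, and the gates' outputs are determined by the past. For each gate $j$ on this path, consider the conditional law under $P_j$ of its next sign vector, given its earlier ones. By (4), Lemma 2 applies to these laws and the functions (7). Draw the sign vectors from that coupling, and play the bounded loss of Lemma 3.

Given the entire past, each gate's next sign vector has the conditional law prescribed by $P_j$. Consequently, the sign sequence of each $j\in\pi$ has law exactly $P_j$. Its input is zero outside $J_j$. By (3) and (10),

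$$
\mathbb ER^T\ge\frac16\sum_{j\in\pi}r_j\ge\frac16\Big(\sum_{j\in\pi}\sqrt{\tau_j}\,(\kappa_j-\kappa_{a_j})-11HL\Big).
$$

The last sum telescopes. By induction using (9), its part at or below any $v\in\pi$ equals $\sqrt{\tau_v}\,\kappa_v$. The whole sum is therefore $\kappa\sqrt T$. Some realization of the losses achieves at least the expected regret.

Finally, suppose the gates are shift-invariant, and use the game losses of Lemma 3 instead. By induction on $t$, all outputs stay the same. So do all local regrets, and hence so does (3). Formally:

**Theorem 1.** *For every treeplex, every horizon $T$, and every choice of gates, there is a sequence of bounded losses with*

$$
R^T\ge\frac{\rho\sqrt T-11HL}{6}.
$$

*If all gates are symmetric, $\rho$ can be replaced by $\sigma$. In either case, if all gates are shift-invariant, the losses can be taken to be game losses.*

## 5 Circuit Construction that Matches the Lower Bound

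In this section we build shift-invariant gates that attain both rates. The ingredients are known: random playout (Rakhlin et al., 2012), Gaussian smoothing (Abernethy et al., 2014), the doubling trick, and lazy updates (Zhou et al., 2020).

### 5.1 A Gate with Prescribed Regrets

Fix $\delta\in\mathbb R^k$ with $\mathbb E\max(g-\delta)\le0$. This forces $\delta\ge0$. We construct a gate whose regret for action $a$ is proportional to $\delta[a]$.

**One round.** Let $\beta:=2\sqrt\pi$, and let $\lambda(u)$ be the uniform distribution on the largest coordinates of $u\in\mathbb R^k$. For every $q\in[-1,1]^k$,

$$
\max(u-q)+\langle\lambda(u),q\rangle\le\mathbb E\max(u+\beta g). \tag{11}
$$

To see this, let $D\ge0$ be the gap between the two largest coordinates of $u$. The left side is at most $\max u+(2-D)^+$. Keeping only those two coordinates shows that the right side is at least $\max u+\mathbb E(\sqrt2\beta G-D)^+$, where $G$ is a standard Gaussian. This expectation is nonnegative. It is also at least $\mathbb E[(\sqrt2\beta G-D)\mathbf 1_{G>0}]=2-D/2$, which proves (11).

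**A known horizon.** Suppose there are $n$ inputs, all in $[-1,1]^k$. Put $u^t:=R^t-\beta\sqrt n\,\delta$, where $R^t$ is the gate's regret vector, and play

$$
p^t:=\mathbb E\,\lambda\big(u^{t-1}+\beta\sqrt{n-t}\,g\big).
$$

Let $\Phi_t:=\mathbb E\max(u^t+\beta\sqrt{n-t}\,g)$. Applying (11) at $u^{t-1}+\beta\sqrt{n-t}\,g$ and averaging gives $\Phi_t\le\Phi_{t-1}$. Hence

$$
\max u^t\le\Phi_t\le\Phi_0=\beta\sqrt n\,\mathbb E\max(g-\delta)\le0.
$$

That is, $R^t[a]\le\beta\sqrt n\,\delta[a]$ for all $t\le n$.

**An unknown horizon.** Restart this rule with $n=1,2,4,\dots$. After $m$ inputs, the regret for $a$ is at most $(2+\sqrt2)\beta\sqrt m\,\delta[a]$.

**Small and shifted inputs.** Now assume only that $s^t:=\frac12(\max q^t-\min q^t)\le1$. Subtract $\frac12(\max q^t+\min q^t)$ from each coordinate, so that the centered input has sup norm $s^t$. Group the rounds into batches, closing a batch as soon as its $s^t$ sum to at least $1$. Keep the output fixed during a batch, and pass half the sum of its centered inputs to the preceding rule.

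The vectors passed on lie in $[-1,1]^k$. There are at most $1+\sum_ts^t$ batches, counting an unfinished one. Since $2(2+\sqrt2)\beta<25$, we obtain the following.

**Lemma 4.** *If $\mathbb E\max(g-\delta)\le0$, there is a shift-invariant gate such that, whenever all $s^t\le1$,*

$$
R^T[a]\le25\,\delta[a]\Big(1+\sum_{t\le T}s^t\Big)^{1/2}\quad\text{for all }a\text{ and }T.
$$

*The gate is symmetric if all coordinates of $\delta$ are equal.*

### 5.2 Composing the Gates

At node $j$, use Lemma 4 with $\delta_j[c]=\rho_j-\rho_c$ when $\kappa=\rho$, and with $\delta_j[c]=\gamma_{k_j}$ when $\kappa=\sigma$. Both choices satisfy its hypothesis, and both give $\delta_j[c]+\kappa_c\le\kappa_j$.

Fix a sequence of bounded losses. As the behavioral strategy varies, $q^t[v]$ ranges over an interval. Let $d_v^t$ be half its length, so that $d^t_{\mathrm{root}}\le1$. At an observation node, $d_v^t=\sum_cd_c^t$. At a decision node, the interval is a translate of the convex hull of the children's intervals. Thus $d_j^t$ is at least every $d_c^t$, and at least the half-range $s_j^t$ of the gate's input.

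Put $B_v:=N_v+\sum_td_v^t$, and let $M_v$ be the right side of (3) for the subtree at $v$. We claim that $M_v\le25\kappa_v\sqrt{B_v}$. This is trivial at a leaf. At an observation node, $M_v$ and $B_v$ are sums over the children, and the claim follows from the Cauchy–Schwarz inequality. At a decision node,

$$
M_j=\max_c\big(R_j^T[c]+M_c\big)\le25\max_c\big(\delta_j[c]+\kappa_c\big)\sqrt{B_j}\le25\kappa_j\sqrt{B_j}.
$$

At the root, this gives the upper bound.

**Theorem 2.** *On every treeplex there are shift-invariant gates with $R^T\le25\rho\sqrt{T+N}$, and symmetric shift-invariant gates with $R^T\le25\sigma\sqrt{T+N}$, for all $T$ and all bounded losses.*

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Let $T\ge\max\{N,(22HL/\rho)^2\}$. Consider either arbitrary gates with bounded losses, or shift-invariant gates with game losses. In both settings:*

- *the optimal worst-case regret lies between $\rho\sqrt T/12$ and $36\rho\sqrt T$;*
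- *if the gates must also be symmetric, it lies between $\sigma\sqrt T/12$ and $36\sigma\sqrt T$.*

## 6 Application: Lower Bounds for CFR

We apply Theorem 1 to two trees that have no observation nodes.

- The *stopping problem* is a chain of $d$ decisions between stopping and continuing. It has $N=V=d+1$ and $\sigma=d/\sqrt\pi$.
- The *complete binary tree* of depth $d$ has $N=V=2^d$ and $\rho=\sigma=d/\sqrt\pi$.

Both have $H=d$ and $L=d\ln2$. If $d\le\sqrt T/30$, the bound of Theorem 1, with $\sigma$ for the first tree and $\rho$ for the second, is at least

$$
\frac{d\sqrt T}{6}\Big(\frac1{\sqrt\pi}-\frac{11\ln2}{30}\Big)\ge\frac{d\sqrt T}{20}.
$$

If $d>\sqrt T/30$ and $T\ge900$, cut the tree at depth $d'=\lfloor\sqrt T/30\rfloor\ge\sqrt T/60$ and attack the truncated tree. Give each leaf below the cut the loss of its ancestor at depth $d'$. The gates below the cut then have no effect, and the regret is at least $T/1200$.

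If $T<900$, give loss $-1$ in the first round to a leaf played with probability at most $1/2$, and loss $1$ to the others. Use zero losses afterward. The regret is at least $1$. This covers all horizons.

**Corollary 2.** *For all $d,T\ge1$, some sequence of game losses forces*

$$
R^T\ge\min\Big\{\frac{d\sqrt T}{20},\ \frac{T}{1200}\Big\}
$$

*on the stopping problem with any symmetric shift-invariant gates, and on the complete binary tree with any shift-invariant gates.*

This matches, up to constants, the bound $O(\min\{d\sqrt T,T\})$ obtained from (1) and the trivial bound $2T$. On the stopping problem, CFR with any of the usual gates needs $\Omega(N^2/\epsilon^2)$ rounds to guarantee average regret $\epsilon<1/1200$. Hedge on the pure strategies needs $O(\ln N/\epsilon^2)$. In particular, no symmetric shift-invariant gate can remove the linear dependence on the number of information sets in the bound of Zinkevich et al. (2007).

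**Weighted averages.** Some CFR variants give round $t$ weight $t^\alpha$ for a fixed $\alpha\ge0$. Use zero losses before round $t_0=\lfloor T/2\rfloor+1$, and multiply the later losses by $(t_0/t)^\alpha$. A gate composed with this padding and rescaling is again a gate, with the same invariances. The weighted average regret therefore obeys the same lower bound, up to a factor that depends only on $\alpha$.

**Predictions.** Predictive CFR$^+$ (Farina et al., 2021) also propagates a prediction through the tree, usually the previous loss. Insert a zero loss before every round of the attack on CFR$^+$. The inserted rounds leave the stored regrets unchanged, and the predictions in the remaining rounds are zero. Corollary 2 thus applies with $\lfloor T/2\rfloor$ in place of $T$.

## 7 Comparison with Unrestricted Regret Minimizers

### 7.1 The Largest Possible Gaps

We now show that both examples of Section 6 are extremal.

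For symmetric gates, the inequality $\max g\le g[1]+\sum_{a>1}(g[a]-g[1])^+$ gives $\gamma_k\le(k-1)/\sqrt\pi$. Hence $\sigma\le\sum_j\gamma_{k_j}\le(N-1)/\sqrt\pi$.

For arbitrary gates, we prove by induction that $\rho_v\le4F_v$, where $F_v:=\sqrt{\ln N_v\ln V_v}$. Leaves are immediate. Observation nodes follow from $\ln V_v=\sum_c\ln V_c$ and $N_c\le N_v$.

At a decision node, put $\theta:=\sqrt{\ln N_v/\ln V_v}$. The inequality of arithmetic and geometric means gives, for each child $c$,

$$
F_v-F_c\ge\frac12\Big(\theta\ln\frac{V_v}{V_c}+\frac1\theta\ln\frac{N_v}{N_c}\Big)\ge\frac12\ln\frac1{w_c},
$$

where $w_c:=V_c/V_v$ if $\theta\ge1$, and $w_c:=N_c/N_v$ otherwise. In both cases $w$ is a probability vector. Let $w_1$ be its largest entry. By the induction hypothesis and Jensen's inequality,

$$
\rho_v-4F_v\le\mathbb E\max_c\big(g[c]-g[1]+2\ln w_c\big)\le\ln\Big(w_1^2+e\sum_{c\ne1}w_c^2\Big).
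$$

For $c\ne1$ we have $w_c\le\min\{w_1,1-w_1\}\le(1+w_1)/3$. Thus $\sum_{c\ne1}w_c^2\le(1-w_1^2)/3$, and the logarithm is nonpositive. Formally:

**Theorem 3.** *Every treeplex satisfies $\sigma\le(N-1)/\sqrt\pi$ and $\rho\le4\sqrt{\ln N\ln V}$. The stopping problem attains the first bound. The complete binary tree attains the second up to a constant.*

For large $T$, the best gates therefore lose a factor $\Theta(\sqrt{\ln N})$ over the minimax regret on the worst treeplex with $N$ leaves.

On other trees they lose only a constant. Adding a decision to a stopping problem of value $\rho$ increases that value by $\mathbb E(\sqrt2G-\rho)^+\le e^{-\rho^2/4}$. Each increment is at most $1$, and at most $1/d$ once $\rho\ge2\sqrt{\ln d}$. Hence $\rho\le2\sqrt{\ln d}+2$.

Symmetric gates can be optimal too. Consider a regular alternating tree with $H$ layers of $k$-action decisions, where each action leads to an observation with $b\ge2$ outcomes. Then $\sigma=\gamma_k\sum_{i=0}^{H-1}b^{i/2}$ and $\ln V=\ln k\sum_{i=0}^{H-1}b^i$, so $\sigma\le5\sqrt{\ln V}$.

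The table gives the order of the optimal regret divided by $\sqrt T$, for large $T$, in either setting of Corollary 1.

| Treeplex | Symmetric gates | Best gates | Unrestricted algorithm |
|---|---|---|---|
| Stopping problem | $N$ | $\sqrt{\ln N}$ | $\sqrt{\ln N}$ |
| Complete binary tree | $\ln N$ | $\ln N$ | $\sqrt{\ln N}$ |
| Regular alternating tree | $\sqrt{\ln V}$ | $\sqrt{\ln V}$ | $\sqrt{\ln V}$ |
| Any treeplex | $\sigma$ | $\rho$ | $\sqrt{\ln V}$ |

### 7.2 The Role of Shift Invariance

Theorem 1 assumes shift invariance only to obtain game losses. There the assumption cannot be dropped. On the complete binary tree, start from uniform distributions and let every gate run the Prod update of Cesa-Bianchi et al. (2007):

$$
p_j^{t+1}[c]=p_j^t[c]\,\frac{1-\eta q^t[c]}{1-\eta\langle p_j^t,q_j^t\rangle},\qquad 0<\eta\le\tfrac12.
$$

For a game loss, $\langle p_j^t,q_j^t\rangle=q^t[j]$, so the factors telescope along each path. The circuit then runs Prod on the $2^d$ leaves. Its regret on losses in $[-1,1]$ is at most $d\ln2/\eta+\eta T$ (Cesa-Bianchi et al., 2007), which is $O(\sqrt{dT})$ after tuning. By Corollary 2, no gates that see only instantaneous regrets can match this rate.

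## 8 Conclusion and Future Research

We determined the best regret of the CFR circuit on every treeplex, up to universal constants and beyond a polynomial horizon. With symmetric gates, the cost of nesting in the calculus of Farina et al. (2019) is unavoidable. With arbitrary gates, it can be reduced to the recursion for $\rho$ and no further.

Our results concern deterministic gates, the standard wiring with one gate per decision node, and worst-case loss sequences. They do not give lower bounds on convergence in self-play. They also leave open whether private randomness helps against an oblivious adversary, since our coupling uses the gates' current outputs. Finally, dilated entropy avoids the cost of nesting by passing a log-partition value up the tree in place of a counterfactual value. It would be interesting to know how little extra communication between gates is enough to recover the minimax rate.
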